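# Phase Complexity of Finite-Horizon Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concurrent stochastic game (CSG) with horizon $H$ may have no stationary Nash equilibrium, while backward induction may prescribe a new decision rule at every step. We determine how many changes of rule are needed. Call an interval of time on which a profile is stationary a *phase*. For rewards in $[0,1]$ and any fixed small $\varepsilon$, the worst-case number of phases needed for a subgame-perfect $\varepsilon H$-equilibrium is $\Theta(\log|S|)$ with one player and $\Theta(|S|)$ in two-player zero-sum games. Both bounds are independent of the horizon, the action sets and the transition probabilities. In two-player general-sum games the number is $\Theta(H)$, already with ten states. The zero-sum strategies use $O(|S|/\varepsilon^2)$ evenly spaced changes and can be read off from value iteration.

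## 1 Introduction

A deadline makes good behaviour depend on time. He and Parker [1] learn stationary equilibria of CSGs from samples and measure their stability by a *Nash margin*. Their learner can also certify that no stationary equilibrium exists. Under a finite horizon, a user who receives this certificate can fall back on backward induction, at the price of deploying up to $H$ profiles in turn. This paper asks about the range in between: *how many times must the players change their stationary profile to keep the Nash margin near zero?*

There are two obstacles to using few changes.

**1) Errors can recur at every step.** An action chosen for a horizon that is wrong by $\Delta$ can lose order $\Delta$ in value. Summing these losses gives no useful bound, even when phases have constant length.

**2) Changes are predictable.** An opponent who knows the schedule can take a position just before each change and unwind it just afterwards. Shorter phases reduce each gain but offer proportionally more opportunities.

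**Contributions.** We prove the following bounds on the number of phases needed for Nash margin at least $-\varepsilon H$. The lower bounds hold for a small absolute constant $\varepsilon$ and long enough horizons.

| Games with $n$ states | Upper bound | Lower bound |
|---|---|---|
| One player (MDPs) | $O(\varepsilon^{-2}\log(2n/\varepsilon))$ | $\Omega(\log n)$ |
| Two players, zero-sum | $O(n/\varepsilon^2)$ | $\Omega(n)$ |
| Two players, general-sum | $H$ | $H/9$, with $n=10$ |

The central result is the zero-sum upper bound. Each state is played optimally for its own fictitious horizon. The opponent gains from a change of rule only by moving to a state with a longer fictitious horizon. We show that he must pay for such moves, apart from one bounded allowance per state for the entire game. The argument also gives a horizon-free bound for bounded reachability.

**Related work.** *Piecewise stationary strategies* in zero-sum games are studied by Ragel and Ziliotto [2], the closest earlier work. For a fixed game, they prove that playing discounted-optimal strategies on blocks of length $o(H)$ is asymptotically optimal. Their error depends on the convergence of that game's discounted values. Our bound holds at every horizon, uniformly over all games with $n$ states, and is tight in $n$. In continuous time, Rabe and Schewe [3] prove that finitely many switches suffice for optimal time-bounded reachability. Fearnley et al. [4] approximate such control on grids that grow with the time bound and the transition rates.

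*Strategy complexity* under a deadline is studied by Chatterjee and Ibsen-Jensen [5]. For turn-based reachability games with fair coins, they show that near-optimal counter strategies can need exponentially many counter values in $n$. That measures the cost of keeping time. We take the time as given and count changes of behaviour.

*Techniques* that we borrow are as follows. Sup-convolution is a standard regularisation [6], and Clarke et al. [7] use its inf counterpart to construct sample-and-hold feedback. Replacing a deadline by a sum of memoryless stages is Carr's randomisation [8]. Logic gates built from game states appear in hardness proofs such as [9]. Zinkevich et al. [10] observed that general-sum value iteration can cycle. Our general-sum construction forces oscillation in every approximate Markov equilibrium, although play near the deadline is unconstrained.

## 2 Preliminaries

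Write $x_+=\max\{x,0\}$.

**Definition 1 (Concurrent stochastic game [11]).** A CSG $\mathcal G$ has finitely many players, a finite state set $S$ and finite action sets. At state $s$ the players simultaneously choose a joint action $a$. Player $i$ receives $r_i(s,a)\in[0,1]$, and the next state is drawn from $P(\cdot\mid s,a)$.

A one-player CSG is an *MDP*. A two-player CSG is *zero-sum* if $r_2=1-r_1$. A CSG is *turn-based* if at most one player has a choice at each state.

**Objectives.** Time is indexed by the number $t$ of steps remaining. For a profile $\sigma$, let $u_i^t(\sigma\mid s)$ be player $i$'s expected cumulative reward from $s$ with $t$ steps remaining.

**Solution concepts.** A *Markov profile* is a sequence $\sigma=(\sigma^H,\dots,\sigma^1)$ of possibly randomised stationary profiles, which we call *rules*. Its *Nash margin* is
$$\mu(\sigma)=\min_{i}\ \min_{s\in S}\ \min_{1\le t\le H}\ \inf_{\sigma_i'}\ \big[u_i^t(\sigma\mid s)-u_i^t(\sigma_{-i}[\sigma_i']\mid s)\big],$$
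where $\sigma_i'$ ranges over all history-dependent strategies. This extends the margin of [1] to time-dependent play. Thus $\mu(\sigma)\ge-\varepsilon H$ says that $\sigma$ is a subgame-perfect $\varepsilon H$-equilibrium.

In an MDP or a zero-sum game, $V_m(s)$ denotes player 1's $m$-step value, with $V_m=0$ for $m\le0$. It satisfies $0\le V_m-V_{m-1}\le1$.

## 3 Phase complexity

**Definition 2 (Phase complexity).** A *phase* of a Markov profile is a maximal interval of times on which its rule is constant. For $\varepsilon\in(0,1]$, the *phase complexity* $K_\varepsilon(\mathcal G,H)$ is the least number of phases of a Markov profile with $\mu(\sigma)\ge-\varepsilon H$.

Stationary profiles are those with one phase. Backward induction gives $K_\varepsilon\le H$. All our lower bounds use $\varepsilon_0=10^{-10}$; constants are not optimised.

**Remark 1 (Transition uncertainty).** Changing every transition distribution by at most $\alpha$ in $L^1$ changes every utility by at most $H^2\alpha/2$, as in the sensitivity lemma of [1]. Hence a profile with margin at least $-\varepsilon H$ in an empirical game has margin at least $-\varepsilon H-H^2\alpha$ throughout the confidence set of radius $\alpha$. The upper bounds below therefore also give robust equilibria.

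## 4 Phase-complexity guarantees

We treat zero-sum games in Section 4.1, MDPs in Section 4.2 and general-sum games in Section 4.3. Section 4.4 combines the results.

### 4.1 Zero-sum games

Call $(V_m)_{m\in\mathbb Z}$ a *subsolution* for a player if it grows at most linearly in $|m|$ and the player has mixed actions $x_m(s)$ such that
$$\mathbb E[r+V_{m-1}(s')]\ge V_m(s)\tag{1}$$
against every action of the opponent. Here $r$ is the player's reward and $s'$ is the next state. The values form a subsolution.

Fix $B>0$ and an integer $\Delta\ge1$. For $t\in\mathbb Z$ define
$$G_t(s,m)=V_m(s)-\frac{(m-t)^2}{2B},\qquad W_t(s)=\max_{m\in\mathbb Z}G_t(s,m).$$
The *fictitious horizon* $m_t(s)$ is the smallest maximiser. *Rule $t$* plays $x_{m_t(s)}(s)$ at each state $s$.

**Lemma 1 (Loss in one phase).** *Let $\Gamma_t=\sum_{s\in S}\big(m_t(s)-m_{t-\Delta}(s)\big)$. Suppose the player uses rule $t$ for $\Delta$ steps, visiting $s_0,\dots,s_\Delta$ and collecting total reward $R$. Against every opponent,*
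$$\mathbb E\big[R+W_{t-\Delta}(s_\Delta)\big]\ \ge\ W_t(s_0)-\frac{\Delta}{B}\,(\Gamma_t+\Delta).$$

*Proof sketch.* The loss is governed by how far the fictitious horizon rises along the trajectory. Any rise outside the intervals $(m_{t-\Delta}(s),m_t(s)]$ creates slack that pays for it. These intervals have total length $\Gamma_t$, however often they are crossed. See Appendix A.

The terms $\Gamma_t$ telescope over the phases, which gives the following bounds.

**Proposition 1 (Zero-sum upper bound).** *Every zero-sum CSG satisfies $K_\varepsilon\le 288|S|/\varepsilon^2+1$ at every horizon.*

The strategies use only optimal actions of the games with horizon at most $4H$. In turn-based games they can be taken pure.

**Corollary 1 (Bounded reachability).** *Suppose instead that player 1 maximises, and player 2 minimises, the probability of reaching a target within $H$ steps. Each player has a Markov strategy with $O(|S|^3/\varepsilon^3)$ phases that is $\varepsilon$-optimal from every initial state.*

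Both proofs are in Appendix A.

**Proposition 2 (Zero-sum lower bound).** *For all large $n$ and all $H\ge n\log_2n$, some turn-based zero-sum game with at most $n$ states has $K_{\varepsilon_0}=\Omega(n)$.*

*Proof sketch.* Player 2 repeatedly asks player 1 to bet on whether the remaining time exceeds a number on a grid. Each rule has two adjacent grid points that tend to get opposite answers. Player 2 uses them to select player 1's bet almost for free, and so gains at a constant rate in every long phase. See Appendix B.

### 4.2 One player

**Proposition 3 (MDPs).** *Every MDP satisfies $K_\varepsilon=O(\varepsilon^{-2}\log(2|S|/\varepsilon))$. For all large $n$ and all $H\ge(\log_2n)^3$, some MDP with at most $n$ states has $K_{\varepsilon_0}=\Omega(\log n)$.*

*Proof sketch.* Chance does not react to the schedule. A randomly drawn schedule therefore makes the losses a martingale, and a union bound handles all starting states. Conversely, exponentially many starting states can contain one that is adapted to each policy. See Appendix C.

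### 4.3 General-sum games

**Proposition 4 (General-sum lower bound).** *For all large $H$, some turn-based two-player game with ten states and at most two actions per state has $K_{\varepsilon_0}\ge H/9$.*

*Proof sketch.* Six states act as logic gates. Four form an oscillator, which by itself could rest at a mixed equilibrium. The other two form a latch that first resets the oscillator and then releases it abruptly. See Appendix D.

### 4.4 The trichotomy

Since $K_\varepsilon$ is non-increasing in $\varepsilon$, Propositions 1–4 give the main theorem.

**Theorem 1 (Phase complexity).** *Fix $\varepsilon\in(0,\varepsilon_0]$. For large $n$ and $H\ge n\log_2n$, the maximum of $K_\varepsilon(\mathcal G,H)$ over games with at most $n$ states is*

1. *$\Theta(\log n)$ for MDPs;*
2. *$\Theta(n)$ for two-player zero-sum CSGs;*
3. *$\Theta(H)$ for two-player general-sum CSGs.*

*The implied constants depend only on $\varepsilon$.*

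**Random-clock extension.** All three lower bounds rely on the schedule being fixed in advance. A direct application of Carr's randomisation shows this. Let a public counter start at $k\le H$ and decrease by one after each step with probability $k/H$, until it reaches zero.

**Proposition 5 (Unpredictable changes).** *In every CSG, with any number of players, there is a profile that depends only on the state and the counter and has the following property. With probability at least $1-1/(k\varepsilon^2)$ over the counter, there is no time or state at which a player can gain more than $\varepsilon H$ in expectation by deviating. The deviator may know the exact time and the past of the counter.*

The proof is in Appendix E.

## 5 Conclusion

Without conflicting interests between several players, or with exactly opposed interests between two, near-equilibrium play under a deadline can be simple. For one player, logarithmically many changes of rule in the number of states suffice. Against an adversary, linearly many suffice. Both orders are necessary. Two general-sum players can be forced to change their rule every few steps. Appendix F lists what remains open.

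## A Proofs for the zero-sum upper bounds

**Proof of Lemma 1.** Expanding the squares gives
$$G_t(s,m)-G_{t-\Delta}(s,m)=\frac\Delta B\Big(m-t+\frac\Delta2\Big).\tag{2}$$
Let $m^-=m_{t-\Delta}(s)$. Since $G_{t-\Delta}(s,m^-)\ge G_{t-\Delta}(s,m)$, equation (2) gives $G_t(s,m^-)-G_t(s,m)\ge\frac\Delta B(m^--m)$. As $W_t(s)$ is at least both $G_t(s,m^-)$ and $G_t(s,m)$,
$$W_t(s)\ge G_t(s,m)+\frac\Delta B\big(m_{t-\Delta}(s)-m\big)_+\qquad\text{for all }m.\tag{3}$$
Taking $m=m_t(s)$ shows that $m_{t-\Delta}(s)\le m_t(s)$.

Along the trajectory, put
$$h_i=m_t(s_i),\qquad e_i=\big(m_{t-\Delta}(s_{i+1})-h_i\big)_+,\qquad E=\sum_{i<\Delta}e_i.$$
Conditionally on the history up to $s_i$, inequality (1) gives
$$\mathbb E\big[r+G_t(s_{i+1},h_i-1)\big]\ge V_{h_i}(s_i)-\frac{(h_i-1-t)^2}{2B}=W_t(s_i)+\frac{h_i-t-\frac12}{B}.$$
By (3), $W_t(s_{i+1})\ge G_t(s_{i+1},h_i-1)+\Delta e_i/B$. Summing over $i$ yields
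$$\mathbb E[R+W_t(s_\Delta)]\ge W_t(s_0)+\frac1B\,\mathbb E\sum_{i<\Delta}\Big(h_i-t-\frac12+E\Big).$$
By (2) at $m=h_\Delta$, we have $W_{t-\Delta}(s_\Delta)\ge W_t(s_\Delta)-\frac\Delta B(h_\Delta-t+\frac\Delta2)$. Therefore
$$\mathbb E[R+W_{t-\Delta}(s_\Delta)]\ge W_t(s_0)-\frac{\Delta(\Delta+1)}{2B}-\frac1B\,\mathbb E\sum_{i<\Delta}(h_\Delta-h_i-E).$$

It remains to prove $h_\Delta-h_i\le E+\Gamma_t$ on every trajectory. Each real point of $(h_i,h_\Delta]$ lies in $(h_k,h_{k+1}]$ for some $k<\Delta$. It therefore lies in one of
$$\big(h_k,\ m_{t-\Delta}(s_{k+1})\big]\qquad\text{or}\qquad\big(m_{t-\Delta}(s_{k+1}),\ m_t(s_{k+1})\big].$$
The intervals of the first kind have total length $E$. An interval of the second kind depends only on the state $s_{k+1}$, so their union has length at most $\Gamma_t$. ∎

**Proof of Proposition 1.** Let $\Delta=\lfloor\varepsilon^2H/(144|S|)\rfloor$. If $\Delta=0$, the bound $K_\varepsilon\le H$ suffices. Otherwise set $B=\sqrt{|S|H\Delta}$, so that $|S|\Delta\le B\le H$. Player 1 uses rule $j\Delta$ whenever the remaining time lies in $((j-1)\Delta,j\Delta]$.

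From $0\le V_m-V_{m-1}\le1$ we obtain
$$t\le m_t(s)\le t+2B,\qquad W_t\ge V_t,\qquad W_{t-\Delta}\ge W_t-\Delta,\qquad W_0\le B/2.$$

Start at a state $s$ and a time $t_0\in((j-1)\Delta,j\Delta]$. Then $W_{j\Delta}(s)\ge V_{t_0}(s)$. Since $V_m\ge V_{m-1}$, inequality (1) shows that under rule $j\Delta$ the accumulated reward plus $W_{j\Delta}$ is a submartingale. Passing to $W_{(j-1)\Delta}$ at the end of this first interval costs at most $\Delta$.

Apply Lemma 1 to each of the remaining $j-1$ intervals. Their terms $\Gamma_t$ telescope to at most $|S|(H+2B)$. Finally, discarding $W_0$ costs at most $B/2$. The expected reward thus falls short of $V_{t_0}(s)$ by at most
$$\Delta+\frac\Delta B\big(|S|(H+2B)+H\big)+\frac B2\ \le\ 6B\ \le\ \frac{\varepsilon H}{2}.$$

Use the same construction, on the same intervals, for player 2. Each player then guarantees his value up to $\varepsilon H/2$ from every state and time. Hence $\mu\ge-\varepsilon H$. There are at most $\lceil H/\Delta\rceil\le288|S|/\varepsilon^2+1$ phases. ∎

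**Proof of Corollary 1.** Make the target absorbing and set all rewards to zero. For $m\ge0$, let $V_m$ now be the $m$-step reachability value, so that $V_0$ is the indicator of the target.

The norms $\|V_m-V_{m-1}\|_\infty$ are non-increasing because the value-iteration operator is nonexpansive. They sum to at most $|S|$ because each $V_m(s)$ increases within $[0,1]$. Hence $\|V_m-V_{m-1}\|_\infty\le|S|/m$.

Set
$$D=\Big\lfloor\frac{\varepsilon H}{16|S|}\Big\rfloor,\qquad 2B=D^2,\qquad\Delta=\Big\lfloor\frac{\varepsilon D^2}{24|S|H}\Big\rfloor\le D.$$
If $\Delta=0$, then $H=O(|S|^3/\varepsilon^3)$ and backward induction suffices. Otherwise the players act as follows, using each rule for $\Delta$ steps.

- Player 1 uses the subsolution $V_m$, extended by $V_0$ for $m<0$. With $J=\lfloor H/\Delta\rfloor$, he plays rules $J\Delta-D,\dots,\Delta-D$ and then keeps the last one. His final potential satisfies $W_{-D}\le V_0$.
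- Player 2 uses the subsolution $1-V_m$, extended by $1$ for $m<0$. With $J=\lceil H/\Delta\rceil$, he plays rules $J\Delta+D,\dots,\Delta+D$. His final potential satisfies $W_D\le1-V_0$.

In both cases the expected final potential is a lower bound on the player's probability of winning the $H$-step game. The first rule has index within $2D$ of $H$. The initial potential is therefore at least the player's value minus $4D|S|/H\le\varepsilon/4$.

Both subsolutions lie in $[0,1]$, so $|m_t(s)-t|\le D$. The losses in Lemma 1 sum to at most
$$\frac{2\Delta}{D^2}\big(|S|(J\Delta+2D)+J\Delta\big)\le\frac{8\Delta|S|H}{D^2}\le\frac\varepsilon3.\qquad∎$$

## B Proof for the zero-sum lower bound (Proposition 2)

**The game.** We give player 1 rewards in $[-301,301]$ and rescale at the end. Let
$$M=\lfloor(n-11)/5\rfloor,\qquad\delta=H/M,\qquad h=H/100,\qquad C=\{0,\delta,\dots,H\}.$$
Below, $z\in\{-1,+1\}$.

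- At a *question state* $q_c$, with $c\in C$, player 1 chooses $z$, receives $z$ and moves to $(c,z)$. He must choose $+1$ at $c=0$ and $-1$ at $c=H$.
- A *holding state* $(c,z)$ pays $z$. Player 2 may *hold* (stay), *settle* (go to $[c,z]$), or *ask* at any $c'\in C$. Asking leads to $q_{c'}$ with probability $1-p$ and to $[e,z]$ with probability $p$. Here $e=-2H$ if $c'\ge c$, $e=3H$ otherwise, and $p$ is defined by $(1-p)c'+pe=c$.
- A *payment state* $[c,z]$, with $c\in C\cup\{-2H,3H\}$, pays $z(1-c/h)$ per step. With probability $1/h$ per step it moves to a sink that pays $z$ forever.

At every question or holding step, an independent coin of bias $1/h$ overrides the transition and sends play to $[c,z]$. Call this a *forced settlement*. There are $5M+11\le n$ states. Play starts at $(H,+1)$ with $t=H$.

**An idealised payoff.** Put $\Phi_t=z(t-c)$ at holding and payment states, and $\Phi_t=|t-c|$ at $q_c$. Let $Y$ be the accumulated reward plus $\Phi_t$, evaluated on first entering a payment state, or at $t=0$ if none is entered. Always $Y\le4H$.

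The true continuation payoff from $[c,z]$ is $z(t-c)+zc(1-1/h)^t$. So under any strategies, $\mathbb EY$ differs from the true payoff by at most $3H$ times the probability that no sink is reached. This difference is at most
$$3H\,\Pr[\mathrm{Bin}(H,1/h)\le1]\le10^{-30}H.$$

Suppose player 1 always answers with a sign $z$ satisfying $z(t-c)=|t-c|$, which the forced answers allow. Then the accumulated reward plus $\Phi_t$ is a submartingale starting at $0$. Hence the value is at least $-10^{-30}H$.

**Requesting an answer.** Fix a Markov strategy of player 1 with $K\le\kappa M$ phases, where $\kappa$ is a small absolute constant. Let $\ell=\lceil\log_2M\rceil$.

For a given phase, let $\theta$ be the largest grid point at which its rule answers $+1$ with probability at least $1/2$. By the forced answers, $\theta$ exists and $\theta<H$. At $\theta+\delta$ the rule answers $-1$ with probability at least $1/2$.

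From a holding state with $c\in\{\theta,\theta+\delta\}$, player 2 can *request* $+1$ by asking at $\theta$, or request $-1$ by asking at $\theta+\delta$. He asks up to $\ell$ times, until he gets that answer, and then holds so that the request takes exactly $2\ell$ steps. The first ask has $p\le\delta/(2H)$ and the others have $p=0$. Forced settlements aside, a request made within the phase fails with probability at most $2^{-\ell}+1/(2M)\le2/M$.

**Player 2's strategy.** Restrict the phases to the first $L=\lfloor h\rfloor$ steps. Call one *long* if it has at least $8\ell$ steps. Since $8\ell K\le16\kappa H<L$, long phases exist. Let their thresholds be $\theta_1,\dots,\theta_J$. In the $j$-th long phase, player 2 does the following.

1. He asks once at $\theta_j$.
2. He requests $-1$.
3. He holds until $2\ell$ steps of the phase remain.
4. He requests $-1$ if $\theta_{j+1}>\theta_j$, and $+1$ otherwise. Here $\theta_{J+1}:=H-L$.

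Outside long phases he holds, and after $L$ steps he settles.

Call all steps among the first $L$, other than the holds in item 3, *overhead*. There are at most $8\ell K\le16\kappa H$ of them. Call a play *bad* if a request fails or a forced settlement occurs during overhead. This has probability at most $4\kappa+1600\kappa$.

A play that is not bad enters a payment state in one of three ways.

- *Through the ask in item 1.* By item 4 and the choice of initial state, upward asks are made with $z=-1$ and downward asks with $z=+1$. So $z(t-e)\le-2H$ and $Y\le L-2H\le-L$.
- *Through the final settlement.* Item 4 ensures $z(H-L-c)\le\delta$. Every earlier non-overhead step pays $-1$, so $Y\le-L+32\kappa H+\delta$.
- *Through a forced settlement in item 3, after $\tau$ steps.* Then $z=-1$ and $\Phi_t=c-(H-\tau)\le\tau$. The accumulated reward is at most $-\tau+32\kappa H$, so $Y\le32\kappa H$.

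With probability $(1-1/h)^L\ge1/4$, none of the first $L$ coins calls for a forced settlement, which rules out the third case. Thus, for small $\kappa$ and large $n$,
$$\mathbb EY\le-L/4+\delta+O(\kappa H)\le-H/500.$$

After rewards are rescaled to $[0,1]$, player 1's strategy falls short of the value by more than $10^{-6}H$. But in a zero-sum profile with margin at least $-\varepsilon_0H$, his strategy guarantees the value up to $2\varepsilon_0H$. Hence $K_{\varepsilon_0}>\kappa M$. ∎

## C Proofs for one player (Proposition 3)

**Upper bound.** Let $\eta=\varepsilon/7$ and $k=\lceil C_0\eta^{-2}\log(2|S|/\eta)\rceil$, where $C_0$ is a large absolute constant. We may assume $k\le H$. Put $p=k/H$ and $\Delta=1/p$.

Set $U_j=0$ for $j\le0$. For $j\ge1$, let $U_j$ be the unique solution of the discounted Bellman equation
$$U_j(s)=\max_a\mathbb E\big[r+(1-p)U_j(s')+pU_{j-1}(s')\big].$$
Let $\pi_j$ be a maximising rule, and let $\pi_j$ be any fixed rule for $j\le0$. The map $U_{j-1}\mapsto U_j$ is monotone and nonexpansive, and $0\le U_1\le\Delta$. Hence $0\le U_j-U_{j-1}\le\Delta$.

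For $j\ge1$, the function $U_j$ is the optimal value when play stops at the $j$-th success of a coin of bias $p$. That time has mean $j\Delta$ and variance at most $j\Delta^2$. Using an optimal $t$-step policy in this problem gives
$$U_j\ge V_t-|j\Delta-t|-\Delta\sqrt k\qquad(j\le k).\tag{4}$$
For $j\le0$, inequality (4) follows from $V_t\le t$.

Draw independent Bernoulli$(p)$ variables $\xi_H,\dots,\xi_1$. Set $j_H=k$ and $j_{t-1}=j_t-\xi_t$. Each outcome $\xi$ defines a Markov policy $\sigma^t=\pi_{j_t}$. Put
$$Z_t=j_t\Delta-t=\Delta\sum_{t'>t}(p-\xi_{t'}).$$

Fix a start $(s,t_0)$. Given $\xi$, let $d_t\in[0,\Delta]$ be the expectation of $U_{j_t}-U_{j_t-1}$ at the state reached by the step taken at time $t$. It depends only on the $\xi_{t'}$ with $t'>t$. Summing the Bellman inequalities gives
$$u^{t_0}(\sigma\mid s)\ge U_{j_{t_0}}(s)-|Z_0|+X(s,t_0),\qquad X(s,t_0)=\sum_{t=1}^{t_0}(p-\xi_t)d_t.\tag{5}$$

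As $t$ decreases, both $Z$ and the partial sums of $X$ are martingales. Their increments are at most $\Delta$ in absolute value, and their conditional variances sum to at most $H\Delta$. By Freedman's inequality [12], such a martingale ever exceeds $x$ with probability at most $\exp(-x^2/(2H\Delta+2\Delta x/3))$. For $x=\eta H$, this is at most $e^{-\eta^2k/3}$.

Since $(|S|k+2)e^{-\eta^2k/3}<1$, some outcome $\xi$ satisfies both of the following:

- $|Z_t|\le\eta H$ for all $t$;
- $X(s,t_0)\ge-\eta H$ for all $s$ and all multiples $t_0$ of $\lceil\Delta\rceil$.

Fix this outcome. For any other $t_0$, let $t_1\ge0$ be the next lower multiple. The terms of $X(s,t_0)$ with $t>t_1$ sum to at least
$$-\Delta\sum_{t_1<t\le t_0}\xi_t=Z_{t_1}-Z_{t_0}-(t_0-t_1)\ge-2\eta H-\Delta.$$
The other terms form an average of the quantities $X(s',t_1)$. So $X(s,t_0)\ge-3\eta H-\Delta$ for every start.

By (4) and (5), the policy loses at most $5\eta H+\Delta\sqrt k+\Delta\le\varepsilon H$. It changes rule at most $k-j_0\le2k$ times. ∎

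**Lower bound.** Let $b=\lfloor\frac12\log_2n\rfloor$, $D=H/(4b)$ and $\lambda=D/b^2\ge1$. Below, $o(\cdot)$ refers to $n\to\infty$, uniformly in $H$.

*The MDP.* For each nonempty binary word $w$ of length at most $b$, there is a *block* consisting of a path of $b^2$ states with reward $0$. It leads to the block of the word obtained by deleting the first letter of $w$. The empty word denotes an *exit* state.

At a block state, action *fast* advances with probability $1/\lambda$ and otherwise stays. If $w$ begins with $1$, the block is *active*, and there is also an action *slow* that advances with probability $1/(2\lambda)$. Under any fixed rule, the mean duration of a block lies in $[D,2D]$.

Let $\beta=e^{-1/2}$. The exit pays $\beta-1$ per step and moves with probability $1/H$ to a sink that pays $\beta$. Adding $1-\beta$ to all rewards puts them in $[0,1]$. There are at most $2^{b+1}b^2+2\le n$ states.

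Reaching the exit with $t$ steps remaining is worth
$$\beta t-H\big(1-(1-1/H)^t\big)=H\varphi(t/H)+o(H),\qquad\varphi(v)=\beta v-1+e^{-v}.$$
On $[0,1]$ we have $\varphi(v)\ge\varphi(\frac12)+\frac16(v-\frac12)^2$.

*A bad start.* Fix a policy with at most $b/10$ phases. Build a word from right to left, starting with $t_0=H/2$. At stage $i=1,\dots,b$, let $I_i=[t_{i-1}-D,\ t_{i-1}+3D]$.

- If the policy uses a single rule on $I_i\cap\{1,\dots,H\}$, prepend $1$. Let $t_i-t_{i-1}$ be the mean duration of the new block under that rule.
- Otherwise prepend $0$, and let $t_i=t_{i-1}+D$.

Each change of rule lies in at most five of the intervals, so at least $b/2$ blocks are active. Also $3H/4\le t_b\le H$. Start at the first state of the resulting word, with $\lfloor t_b\rfloor$ steps remaining.

Consider the process that uses, in each active block, the rule selected above regardless of the time. Its holding times are independent and geometric, with total variance at most $4\lambda^2b^3=4D^2/b$. By Kolmogorov's inequality, all their partial sums are within $D/2$ of their means with probability at least $1-16/b$.

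On that event, block $i$ is traversed within $I_i$ for every $i$. The process therefore coincides with the policy's process under the natural coupling. So the policy earns $H\varphi(\frac12)+o(H)$.

Now consider always playing fast, and playing slow wherever possible. The remaining times at the exit again concentrate within $o(H)$. Their means lie in $[0,H]$ and differ by at least $bD/2=H/8$, so one of them is at least $H/16$ away from $H/2$. That policy gains at least $H/1536-o(H)>\varepsilon_0H$. Hence $K_{\varepsilon_0}>b/10$. ∎

## D Proof for the general-sum lower bound (Proposition 4)

**The game.** There are three sinks. Sink $i\in\{1,2\}$ pays $1$ per step to player $i$ only, and sink $0$ pays nothing. No other state pays a reward. A *timer* state moves to sink $1$ with probability $1/H$ and otherwise stays.

The other six states are *gates* $y_0,y_1,x_0,x_1,x_2,x_3$. Player 1 owns the gates with even index and player 2 those with odd index. The player who does not own a gate is its *reader*. Each gate $g$ has an affine form $\ell_g$, in which $\rho$ stands for the timer:
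$$\ell_{y_0}=\tfrac1{10}y_1+\rho-\tfrac15,\qquad\ell_{y_1}=y_0-\tfrac12,$$
$$\ell_{x_0}=y_1-x_3-\tfrac12,\qquad\ell_{x_i}=x_{i-1}-\tfrac12\quad(i=1,2,3).$$
The owner of $g$ is the reader of every gate in $\ell_g$. Regard the constant term as the coefficient of the owner's sink.

Let $\eta=10^{-3}$. The owner chooses $a\in\{0,1\}$. With probability $1-\eta$, play moves to the reader's sink if $a=1$ and to sink $0$ if $a=0$. With probability $\eta$, play follows a lottery.

- If $a=1$, the lottery selects each state with positive coefficient $w$ in $\ell_g$ with probability $w/3$.
- If $a=0$, it selects each state with negative coefficient $w$ with probability $|w|/3$.

The remaining mass goes to sink $0$.

**The gate rule.** Fix a Markov profile with margin at least $-\varepsilon_0H$. Let $g(t)$ be the probability of action $1$ at gate $g$ and time $t$. Call it *high* if $g(t)\ge0.99$ and *low* if $g(t)\le0.01$. Let $t\rho(t)$ be player 1's payoff from the timer, and let $\ell_g(t)$ be the form evaluated at these numbers.

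The reader's payoff from $g$ at time $t$, divided by $t$, is within $\eta+1/t$ of $g(t)$. At time $t+1$, the owner's advantage from action $1$ over action $0$ is therefore
$$\frac{\eta t}{3}\big(\ell_g(t)+\zeta\big),\qquad|\zeta|\le3(\eta+1/t).$$
For large $H$ and $t\ge H/20$, we have $|\zeta|\le0.005$. If also $|\ell_g(t)|\ge0.01$, the advantage has the sign of $\ell_g(t)$ and magnitude at least $8\cdot10^{-8}H$. A one-step deviation then shows that the worse action has probability at most $0.01$. So for $H/20\le t<H$,
$$\ell_g(t)\ge0.01\ \Rightarrow\ g(t+1)\text{ is high},\qquad\ell_g(t)\le-0.01\ \Rightarrow\ g(t+1)\text{ is low}.\tag{6}$$

**The latch.** The function $\rho(t)=\frac1t\sum_{i=0}^{t-1}\big(1-(1-1/H)^i\big)$ is increasing. It tends to $1-(1-e^{-v})/v$ when $H\to\infty$ and $t/H\to v>0$. Thus, for large $H$, we have $\rho(t)\le0.05$ for $t\le H/10$ and $\rho(t)\ge0.21$ for $t\ge H/2$.

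In this paragraph consider only even times $t\ge H/20$. Two applications of (6) show that $y_1(t+2)$ is low if $t\le H/10$ and high if $t\ge H/2$. So there is a time $t_1\le H/2+2$ at which $y_1(t_1)$ is low and $y_1(t_1+2)$ is not. This requires $\ell_{y_0}(t_1)>-0.01$, and hence $\rho(t_1)>0.189$. For all $t\ge t_1$, it follows that
$$y_1(t)\ge\tfrac14\ \Rightarrow\ \ell_{y_0}(t)\ge0.014\ \Rightarrow\ y_1(t+2)\text{ is high}.$$
Let $t_2$ be the first even time after $t_1$ with $y_1(t_2)\ge\frac14$. Then $t_2\le H/2+4$ and $y_1(t_2-2)<\frac14$. Moreover, $y_1$ is high at every even time after $t_2$.

**The oscillator.** Since $\ell_{x_0}(t_2-2)<-\frac14$, the value $x_0(t_2-1)$ is low. By (6), if $x_0(t)$ is low or high, then $x_3(t+3)$ has the same status. If also $y_1(t+3)$ is high, then $x_0(t+4)$ has the opposite status.

Hence $x_0$ alternates between low and high at the times $t_2-1,\ t_2+3,\ t_2+7,\dots$ up to $H$. This forces $H/8-O(1)\ge H/9$ changes of rule. ∎

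## E Proof for the random clock (Proposition 5)

Let $p=k/H$. Let $T$ be the number of steps until the counter reaches zero, continuing past the horizon if necessary. Then $\mathbb ET=H$ and $\operatorname{Var}T\le H^2/k$. Consider the auxiliary game in which rewards are summed over the first $T$ steps.

Every finite discounted stochastic game has a stationary profile that is an equilibrium from every state [13]. Set $U_{i,0}=0$. For $j=1,\dots,k$, choose such an equilibrium $\pi_j$ for discount factor $1-p$ and rewards
$$r_i(s,a)+p\,\mathbb E[U_{i,j-1}(s')\mid s,a],$$
and let $U_{i,j}$ be its payoffs. Play $\pi_j$ when the counter shows $j$, and any fixed rule at zero. By induction on $j$, this is a subgame-perfect equilibrium of the auxiliary game.

From any moment before the horizon, the true continuation reward minus the auxiliary one lies in $[-(T-H)_+,\ (H-T)_+]$ on every play. The counter is independent of the players' actions. The gain from any deviation is therefore at most
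$$\mathbb E\big[\,|T-H|\ \big|\ \text{the counter so far}\,\big].$$
This is a martingale with second moment at most $H^2/k$. By Doob's maximal inequality, it ever exceeds $\varepsilon H$ with probability at most $1/(k\varepsilon^2)$. ∎

## F Limitations

**Accuracy.** Theorem 1 is tight in $n$ and $H$ for fixed $\varepsilon$. We have not determined the optimal dependence on $\varepsilon$, and we do not claim that the exponents in Corollary 1 are optimal.

**Subgame perfection.** The zero-sum lower bound already holds from one initial state at time $H$. The other two lower bounds use the margin at other states and times. For an MDP with one fixed start, the proof in Appendix C needs no union bound over starts and gives $O(\varepsilon^{-2})$ phases. The general-sum question for one fixed start remains open.

**Worst-case instances.** The transition probabilities in the lower bounds depend on $H$. The bounds describe the worst case at each horizon, and do not describe the asymptotics of a single fixed game.
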